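# Tight Oversampling Bounds for k-Means++ with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple way to cluster noisy data is to let k-means++ sample more than k points and then select k of them. Feng *et al.* [ISAAC 2019] showed that $O((k+m)/\epsilon)$ samples contain a $(6+\epsilon)$-approximation for metric k-means with m outliers. We ask how long the run has to be, and whether the answer changes when the outliers and clusters are chosen after the sample is seen.

For a clustering fixed in advance, we prove that with constant probability $m+O(k/\epsilon^2)$ samples contain centers of ratio $4+\epsilon$, and $2+\epsilon$ in Euclidean space. These ratios are the best possible for centers taken from the input. The Euclidean sample bound is tight for $k\ge4$ when the fixed clustering is arbitrary. It follows that, without outliers, the worst-case expected bi-criteria ratio of k-means++ tends to 4 in metric spaces and to 2 in Euclidean space as the oversampling factor grows. The best earlier bounds we know of tend to 4.383 and 2.618.

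For fixed $\epsilon$, we then show that with constant probability one run of length $m+O(k\log^2(k+m+1))$ contains $(4+\epsilon)$-approximate centers for *all* outlier sets and *all* partitions at once, in any metric space. This is optimal up to a constant factor among all methods that select input points: every fixed ratio below 16 requires $m+\Omega(k\log^2k)$ points in the worst case.

**Keywords and phrases** Clustering with Outliers, k-Means++, Random Sampling, Lower Bounds

## 1 Introduction

Given a set P of n points in a metric space, the k-means problem asks for k centers that minimize the total squared distance from the points to their nearest centers. A few remote points can dominate this sum. Clustering with outliers therefore allows m points to be discarded before the cost is computed.

Krishnaswamy, Li, and Sandeep [17] gave a polynomial-time $(53.002+\epsilon)$-approximation for k-means with outliers, and Jiang [15] recently lowered the ratio to $9+\epsilon$. For small k, Feng *et al.* [10] proposed running k-means++ [3] for $O((k+m)/\epsilon)$ steps and trying every k-subset of the sample. They proved a ratio of $6+\epsilon$. Goyal, Jaiswal, and Kumar [11] reached $4+\epsilon$ in time $n((k+m)/\epsilon)^{O(k)}$ with a different, two-phase sampler. When the candidate centers are listed explicitly, Agrawal *et al.* [2] obtain $1+8/e+\epsilon$ in time exponential in both k and m.

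The sample of Feng *et al.* is drawn with no information about the outliers. It is thus natural to store it and decide later which points are noise and how the rest should be grouped. Their analysis does not cover this use, because it fixes one optimal solution before the run. We ask two questions. How many steps does k-means++ need to serve one clustering? How many does it need to serve all clusterings at once?

### 1.1 Our Contributions

A *(k,m)-clustering* $\mathcal A=(A_1,\dots,A_k)$ consists of disjoint subsets of P that cover all but at most m points. We compare three costs:

- $\Delta(\mathcal A)$, where each cluster uses its best center in the whole space;
- $cost(\mathcal A,C)$, where each cluster uses its best center in the set C;
- $W(\mathcal A)$, the expected cost when each cluster uses a uniformly random member as its center.

We always have $W\le4\Delta$, and $W=2\Delta$ in Euclidean space. Let $C_t$ be the set of the first t points sampled by k-means++. Our first result says that each outlier costs one sample.

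▶ **Theorem 1.** *Let $0<\epsilon,\delta\le1$.*

*(i) Let $\mathcal A$ be a (k,m)-clustering fixed before the run. If $t\ge m+250(k+\ln\frac3\delta)/\epsilon^2$, then $cost(\mathcal A,C_t)\le(1+\epsilon)W(\mathcal A)$ with probability at least $1-\delta$.*

*(ii) For all $k\ge4$ and $m\ge0$, there are a Euclidean instance and a (k,m)-clustering $\mathcal A$, not necessarily optimal, such that for $t\le m+k/(1000\epsilon^2)$ we have $cost(\mathcal A,C_t)>(2+\epsilon)\Delta(\mathcal A)$ with probability at least 0.8.*

In particular, $m+O(k)$ samples already give ratio 6. The limits 4 and 2 cannot be lowered for centers in P, as the leaves of a large star and the vertices of a large regular simplex show.

▶ **Corollary 2.** *For $0<\epsilon\le1$, the best k-subset of $m+O(k/\epsilon^2)$ samples is a $(4+\epsilon)$-approximation for k-means with m outliers with probability at least 0.9. With unit-time distance queries, it is found in time $O(n(\beta(\frac mk+\frac1{\epsilon^2}))^k)$ for a constant $\beta$.*

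The ratio equals that of [11], but the time is single-exponential in k when $m=O(k)$. Theorem 1 also improves what is known without outliers. There, the bi-criteria bounds of Kaplan and Naori [16] tend to about 4.383 (metric) and 2.618 (Euclidean) as $t/k\to\infty$, against lower bounds of 4 and 2. We close both gaps in this limit.

▶ **Corollary 3.** *Let $m=0$ and $t\ge2k$. The expected cost of the t centers $C_t$ is at most $4+O(\sqrt{k/t})$ times the optimal k-means cost, and at most $2+O(\sqrt{k/t})$ times that cost in Euclidean space.*

For the second question, call $S\subseteq P$ *$\gamma$-universal* if $cost(\mathcal A,S)\le\gamma\Delta(\mathcal A)$ for every (k,m)-clustering $\mathcal A$. Such a set remains valid when the outliers, or constraints on the partition, are chosen with knowledge of S.

▶ **Theorem 4.** *Let $0<\epsilon,\delta\le1$. In any metric space, each of the following holds with probability at least $1-\delta$.*

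*(i) For some $t=m+O(k\epsilon^{-5}\log^2\frac{4(k+m)}{\epsilon\delta})$, all (k,m)-clusterings $\mathcal A$ satisfy $cost(\mathcal A,C_t)\le(1+\epsilon)W(\mathcal A)$. In particular, $C_t$ is $4(1+\epsilon)$-universal.*

*(ii) For some $t=O((k+m+\log\frac1\delta)/\epsilon^2)$, the set $C_t$ is $(16+\epsilon)$-universal.*

Both the squared logarithm of k and the constant 16 are necessary, however the input points are selected.

▶ **Theorem 5.** *For every $\gamma<16$ there is $c_\gamma>0$ such that, for all sufficiently large k and all $m\ge0$, some metric instance has no $\gamma$-universal set with at most $m+c_\gamma k\log^2k$ points.*

Note that $k\log^2(k+m)=O(m+k\log^2k)$ for $k\ge2$, and that an instance of $k+m$ distinct points needs all of them. Hence, for fixed $\gamma$ and $k\ge2$, the worst-case size of a smallest $\gamma$-universal set is as follows.

| Ratio | Size |
|---|---|
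| $\gamma<4$ | no such set need exist |
| $4<\gamma<16$ | $\Theta(m+k\log^2k)$ |
| $\gamma>16$ | $\Theta(m+k)$ |

Unmodified k-means++ attains both bounds. We do not settle the endpoints $\gamma=4$ and $\gamma=16$, or the best dependence on $\epsilon$ in Theorem 4.

### 1.2 Other Related Work

Arthur and Vassilvitskii [3] proved that k samples give an $O(\log k)$-approximation in expectation; see [16, 21] for recent work on the exact ratio. Constant bi-criteria ratios with $O(k)$ samples appear in [1, 23, 18, 16]. For noisy data, Im *et al.* [13] use a k-means++ sample as a summary of the input. Bhaskara, Vadgama, and Xu [4] and Grunau and Rozhoň [12] change the sampling rule and discard extra points.

Lists of candidate centers for an unknown clustering were developed by Ding and Xu [8] and Bhattacharya, Jaiswal, and Kumar [5], and extended to metric spaces in [11]. The guarantee in [11] concerns one clustering fixed in advance. The universal weak coresets of Jaiswal and Kumar [14] have an aim close to that of Theorem 4 and use $\mathrm{poly}(k/\epsilon)$ candidates. Strong coresets preserve the cost of every center set, but in general metrics their size must grow with $\log n$ [7].

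We borrow the continuous-time form of k-means++ from Makarychev, Reddy, and Shan [18], and the idea of hitting the core of a cluster from [1, 10]. The proof of Theorem 4 combines random sparsification, as in the margin bounds of Schapire *et al.* [22], with a PAC-Bayesian change of measure [19]. Placing random copies of a graph on the edges of a sparse hypergraph, as we do for Theorem 5, is familiar from Ramsey theory [9].

## 2 Preliminaries

Let P be a finite multiset in a metric space $(X,\mathbf d)$. For $A\subseteq P$ and a finite nonempty $C\subseteq X$, put $\Phi(A,C)=\sum_{x\in A}\mathbf d(x,C)^2$ and
$$cost(A,C)=\min_{c\in C}\Phi(A,c),\qquad \Delta(A)=\inf_{c\in X}\Phi(A,c),\qquad W(A)=\frac1{|A|}\sum_{y\in A}\Phi(A,y).$$
These quantities extend to clusterings by summation. Empty clusters contribute 0 and are ignored. Two clusters may share a center, and a discarded point may serve as a center.

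▶ **Definition 6** (k-means with m outliers). *Find $Z\subseteq P$ with $|Z|\le m$ and $C\subseteq X$ with $|C|\le k$ that minimize $\Phi(P\setminus Z,C)$. The optimal value OPT is the minimum of $\Delta(\mathcal A)$ over all (k,m)-clusterings.*

Let $f_A(y)=\sqrt{\Phi(A,y)/|A|}$ and $w_A=\sqrt{W(A)/|A|}$, so that $w_A^2$ is the mean of $f_A^2$ over A. Minkowski's inequality gives
$$|f_A(y)-f_A(z)|\le\mathbf d(y,z)\le f_A(y)+f_A(z).\tag{1}$$
Thus $W(A)\le\sum_{y\in A}(f_A(c)+\mathbf d(y,c))^2\le4\Phi(A,c)$ for every c, which proves $W\le4\Delta$. The Euclidean identity $W=2\Delta$ is standard [3].

We use two known results.

▶ **Theorem 7** (Chernoff–Hoeffding bounds, see [20]). *Let Y be a sum of b independent 0–1 variables, with mean u. Then $Pr[Y\le u/2]\le e^{-u/8}$ and $Pr[Y\ge u+b/4]\le e^{-b/8}$.*

▶ **Lemma 8** ([23, 16]). *For $m=0$ and any metric space, $E[\Phi(P,C_{2k})]=O(OPT)$.*

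The next lemma says that if C has no good center for A, then the good centers inside A have large sampling weight.

▶ **Lemma 9.** *Suppose that $f_A(c)\ge\rho\ge w_A$ for all $c\in C$. Then $G=\{y\in A\mid f_A(y)\le\rho\}$ satisfies $\Phi(G,C)\ge|A|(\rho-w_A)^2$.*

**Proof.** By (1), $\Phi(G,C)\ge\sum_{y\in A}(\rho-f_A(y))_+^2$. The function $v\mapsto(\rho-v)_+^2$ is convex and non-increasing, and the mean of $f_A$ over A is at most $w_A$. The claim follows from Jensen's inequality. ◀

## 3 Sampling for a Fixed Clustering

### 3.1 The Algorithm

Figure 1 shows the algorithm of [10]. We change only the value of t.

> **Algorithm** Sample-and-select
> **Input:** a point set P and integers k, m, t.
>
> 1. let $C_1$ consist of one uniformly random point of P;
> 2. **for** $i=1$ **to** $t-1$ **do**
> 3. &emsp;**if** $\Phi(P,C_i)=0$ **then** $C_{i+1}=C_i$;
> 4. &emsp;**else** draw $x\in P$ with probability $\mathbf d(x,C_i)^2/\Phi(P,C_i)$ and let $C_{i+1}=C_i\cup\{x\}$;
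> 5. **return** the set of at most k points of $C_t$ whose cost is smallest after its m farthest points are discarded.

**Figure 1** Oversampling with k-means++, followed by selection

For the analysis we run the sampling in continuous time. Start from $C(0)=C_1$. In state C, each $x\in P$ joins C at rate $\mathbf d(x,C)^2$. The successive states of this finite Markov chain are distributed as $C_1,C_2,\dots$, and we identify the two processes. In particular, $|C(\tau)|\le t$ implies $C(\tau)\subseteq C_t$. The advantage of this view is that the rate of a point is not normalized by the cost of the outliers.

### 3.2 Analysis

We first outline the proof. By Lemma 9, a badly served cluster receives a good center at a rate that we can bound from below. This bounds the cost at time $\tau$. Separately, we count the samples drawn by time $\tau$, to which the outliers contribute at most m. Both steps use the following tail bounds.

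▶ **Lemma 10.** *Assign a set $G(C)\subseteq P$ to each state C, and fix a bounded time interval. Let M count the samples in the interval that belong to $G(C)$, where C is the state just before the sample. Let $I=\int\Phi(G(C(s)),C(s))\,ds$ over the interval. Given any state at the start of the interval, each of the following events has probability at most $e^{-\theta}$:*

*(i) $M=0$ and $I\ge\theta$; &emsp; (ii) $M\ln2\ge I+\theta$; &emsp; (iii) $I\ge2M\ln2+2\theta$.*

**Proof.** For $z\ge0$, consider the bounded process $z^Me^{(1-z)I}$ as the right end of the interval moves, with $0^0=1$. In state C it drifts at relative rate $(1-z)\Phi(G(C),C)$, and it is multiplied by z at rate $\Phi(G(C),C)$. These effects cancel, so it is a martingale with mean 1. Apply Markov's inequality with $z=0$, $2$, and $\frac12$. ◀

▶ **Lemma 11.** *For a fixed (k,m)-clustering $\mathcal A$ and $\tau,\theta>0$, with probability at least $1-e^{-\theta}$,*
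$$\sqrt{cost(\mathcal A,C(\tau))}\le\sqrt{W(\mathcal A)}+\sqrt{2(k+\theta)/\tau}.$$

**Proof.** Let $u_j=(\sqrt{cost(A_j,C(\tau))}-\sqrt{W(A_j)})_+$. Fix a set J of indices and numbers $v_j\ge0$. Put $\rho_j=w_{A_j}+v_j/\sqrt{|A_j|}$ and
$$G=\bigcup_{j\in J}\{y\in A_j\mid f_{A_j}(y)\le\rho_j\}.$$
Suppose that $u_j>v_j$ for all $j\in J$. Then $f_{A_j}>\rho_j$ on $C(\tau)$, so no point of G has been sampled. Since the clusters are disjoint, Lemma 9 gives $\Phi(G,C(s))\ge\sum_{j\in J}v_j^2$ for all $s\le\tau$. By Lemma 10(i),
$$Pr[u_j>v_j\text{ for all }j\in J]\le\prod_{j\in J}e^{-\tau v_j^2}.\tag{2}$$
Write $e^{\tau u_j^2/2}=1+\int_0^\infty\tau ve^{\tau v^2/2}\mathbf 1[u_j>v]\,dv$. Multiply over j, expand, and apply (2) to each term. We get
$$E\big[e^{\tau\sum_ju_j^2/2}\big]\le\Big(1+\int_0^\infty\tau ve^{-\tau v^2/2}dv\Big)^k=2^k.$$
Hence $\sum_ju_j^2\le2(k+\theta)/\tau$ with probability at least $1-e^{-\theta}$. The triangle inequality in $\mathbb R^k$ completes the proof. ◀

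▶ **Lemma 12.** *For a fixed (k,m)-clustering $\mathcal A$ and $\tau,\theta>0$, with probability at least $1-2e^{-\theta}$,*
$$|C(\tau)|\le|C(0)|+m+16k+12\tau W(\mathcal A)+25\theta.$$

**Proof.** The *core* of a cluster A is $\{y\in A\mid f_A(y)\le\sqrt2w_A\}$. By Markov's inequality it contains at least half of A. Call A *open* in state C if $cost(A,C)>8W(A)$.

Let A be open and let $R=\min_{c\in C}f_A(c)$. Then $R>2\sqrt2w_A$, so by (1) each core point is at distance at least $R/2$ from C. The total rate of the core is therefore at least $|A|R^2/8\ge\Phi(A,C)/8$. If A is not open, then $\Phi(A,C)\le8W(A)$.

Let $M_1,I_1$ be the quantities of Lemma 10 on $[0,\tau]$ for the union of the cores of the open clusters. Let $M_2,I_2$ be those for the union of all clusters. We have just shown that $I_2\le8I_1+8\tau W(\mathcal A)$. Once a core point is sampled, its cluster is never open again, so $M_1\le k$. By parts (iii) and (ii) of Lemma 10, with probability at least $1-2e^{-\theta}$ we have $I_1\le2k\ln2+2\theta$ and
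$$M_2\le\frac{I_2+\theta}{\ln2}\le16k+\frac{8\tau W(\mathcal A)+17\theta}{\ln2}.$$
Each of the at most m outliers is sampled at most once, and the lemma follows. ◀

We can now prove Theorem 1 and its corollaries.

**Proof (of Theorem 1(i)).** If $W(\mathcal A)=0$, then P occupies at most $k+m$ locations. Each sample takes a new location, so $C_t$ contains all of them.

Otherwise let $\theta=\ln\frac3\delta$ and $\tau=18(k+\theta)/(\epsilon^2W(\mathcal A))$. With probability at least $1-\delta$, the bounds of Lemmas 11 and 12 both hold. The second gives $|C(\tau)|\le m+241(k+\theta)/\epsilon^2\le t$. The first then gives $cost(\mathcal A,C_t)\le(1+\frac\epsilon3)^2W(\mathcal A)\le(1+\epsilon)W(\mathcal A)$. ◀

**Proof (of Theorem 1(ii)).** By monotonicity it suffices to treat the largest allowed t. Let $h=\lfloor(k-1)/3\rfloor\ge k/6$. A *gadget* lies on a line. It has one *light* point at each of $\pm1$ and H copies of each *heavy* location $\pm(1+\epsilon)$. The instance has the following parts, at distance at least $\Lambda$ from one another: h gadgets, m single outliers, and a regular simplex with $N=2t+2$ vertices and squared side $h/(N-1)$. The clusters are the light pairs, the heavy locations, and the simplex. Thus $2\Delta(\mathcal A)=W(\mathcal A)=5h$.

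Call the outliers, the heavy locations, and the simplex the *targets*. As $H,\Lambda\to\infty$, the first $m+2h+1$ samples hit distinct targets with probability tending to 1. Indeed, the first sample is light with probability at most $1/H$. Suppose that all samples so far hit distinct targets and some target remains. The total weight is then at least $\min\{4H,\Lambda^2\}$. A light point next to an unsampled heavy location has at most $4/H$ times the weight of that location. The other light points, together with the simplex if it has been hit, weigh at most $3h$.

After all targets are hit, the light points weigh at most $2h\epsilon^2$, while the simplex weighs at least $h/2$ up to step t. The expected number of light samples is thus at most $4\epsilon^2(t-m)\le0.024h$. For large H and $\Lambda$, Markov's inequality shows that with probability at least 0.8, at least $3h/4$ gadgets have no light sample.

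The light pair of such a gadget costs more than $4+4\epsilon$. Every light pair costs at least 4, and the simplex costs at least h. The total exceeds $5h+3\epsilon h>(2+\epsilon)\Delta(\mathcal A)$. ◀

**Proof (of Corollary 2).** Apply Theorem 1(i) to an optimal clustering, with parameters $\epsilon/4$ and $\delta=0.1$. Sampling takes $O(nt)$ time. Each of the at most $(et/k)^k$ subsets is evaluated in $O(nk)$ time using linear-time selection. ◀

**Proof (of Corollary 3).** For $t<502k$ the claim follows from Lemma 8. Otherwise let $s=t-2k\ge500k$, and let $W=W(\mathcal A)$ for an optimal clustering. Lemmas 11 and 12 hold for any nonempty initial set, so the proof of Theorem 1(i) applies to the s samples that follow $C_{2k}$. For $0<y\le1$ it gives
$$Pr[\Phi(P,C_t)>(1+y)W\mid C_{2k}]\le3e^{k-sy^2/250}.$$
Since $\Phi(P,C_t)\le\Phi(P,C_{2k})$, we obtain
$$E[\Phi(P,C_t)]\le W+W\int_0^1\min\{1,3e^{k-sy^2/250}\}\,dy+3e^{k-s/250}E[\Phi(P,C_{2k})].$$
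Splitting the integral at $\sqrt{500k/s}$ shows that it is $O(\sqrt{k/s})$. By Lemma 8, the last term is $O(e^{-s/500}OPT)$. ◀

## 4 Sampling for All Clusterings in Metric Space

### 4.1 The Upper Bound

A union bound over all subsets of P, or over all possible centers, would depend on the size of the instance. We avoid it as follows. If a set A is badly served, a short random tuple drawn near A ranks its good centers ahead of every sampled point. Any one tuple is very unlikely to have this property. We then weight the tuples by a measure that does not depend on A, and show that a single badly served set forces these unlikely tuples to have noticeable weight.

Given $0<\eta\le\frac1{10}$, $B\ge2$, and $\theta>0$, let b be the least odd integer with $b\ge8\ln(8B)$, and put
$$a=\lceil324/\eta^2\rceil,\qquad r=ab+1,\qquad\lambda=r\ln(2B)+\theta,\qquad L=2\lambda/\eta^2.$$
Thus $L=O(\eta^{-4}\log^2B+\eta^{-2}\theta)$.

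▶ **Lemma 13.** *Condition on $C(\tau)=C$, where $|C|\le B$ and $\tau\Phi(P,C)\le B$, and write $C'=C(2\tau)$. The probability that $|C'|\le B$ and some $A\subseteq P$ satisfies*
$$cost(A,C')>\max\{W(A)/(1-5\eta)^2,\ L/\tau\}\tag{3}$$
*is at most $2e^{-\theta}$.*

We first derive Theorem 4 from this lemma.

**Proof (of Theorem 4).** (i) Let $W^*$ be the minimum of W over all (k,m)-clusterings. If $W^*=0$, then $k+m$ samples contain every location of P, and we are done. Otherwise put
$$Q=\frac{4(k+m)}{\epsilon\delta},\qquad t=m+\lceil ck\epsilon^{-5}\ln^2Q\rceil,$$
and choose $\eta=\epsilon/20$, $B=2t$, $\theta=\ln\frac5\delta$, and $\tau=kL/(\eta W^*)$. Since $\ln B=O(\ln c+\ln Q)$, a sufficiently large absolute constant c ensures that
$$1+m+16k+24kL/\eta+25\theta\le t.$$

By Lemma 12, applied to a minimizer of W, we have $|C(2\tau)|\le t$ except with probability $2e^{-\theta}$. Now apply Lemma 10(iii) to all of P on $[0,\tau]$. As $\Phi(P,C(s))$ is non-increasing, we also have $\tau\Phi(P,C(\tau))\le2t\ln2+2\theta\le B$, except with a further probability $e^{-\theta}$.

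By Lemma 13, with total probability at least $1-5e^{-\theta}=1-\delta$, we have $C(2\tau)\subseteq C_t$ and no set satisfies (3). Every clustering then obeys
$$cost(\mathcal A,C_t)\le\frac{W(\mathcal A)}{(1-\epsilon/4)^2}+\frac{kL}\tau\le\Big(1+\frac{7\epsilon}9\Big)W(\mathcal A)+\frac\epsilon{20}W^*\le(1+\epsilon)W(\mathcal A).$$

(ii) Turn the outliers of an optimal solution into singleton clusters. Theorem 1(i), applied to this $(k+m,0)$-clustering, gives $\Phi(P,C_t)\le4(1+\frac\epsilon{16})OPT$ with probability at least $1-\delta$.

Take any $A\subseteq P$ and $y\in X$, and let s be the point of $C_t$ nearest to y. For each $x\in A$ we have $\mathbf d(y,s)\le\mathbf d(y,x)+\mathbf d(x,C_t)$. Hence $\sqrt{|A|}\,\mathbf d(y,s)\le\sqrt{\Phi(A,y)}+\sqrt{\Phi(A,C_t)}$. Using (1) and taking the infimum over y gives
$$\sqrt{cost(A,C_t)}\le2\sqrt{\Delta(A)}+\sqrt{\Phi(A,C_t)}.$$
By the triangle inequality in $\mathbb R^k$, every clustering satisfies
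$$\sqrt{cost(\mathcal A,C_t)}\le2\sqrt{\Delta(\mathcal A)}+\sqrt{\Phi(P,C_t)}\le\sqrt{(16+\epsilon)\Delta(\mathcal A)},$$
where the last step uses $OPT\le\Delta(\mathcal A)$. ◀

**Proof (of Lemma 13).** Write a tuple $\xi\in P^r$ as a reference point o followed by b groups $(x_{i1},\dots,x_{ia})$. It gives each $y\in P$ the score
$$\sigma_\xi(y)=\operatorname*{median}_{1\le i\le b}\ \frac1a\sum_{j=1}^a\big(\mathbf d(x_{ij},y)^2-\mathbf d(x_{ij},o)^2\big).$$
Let $G_\xi=\{y\in P\mid\sigma_\xi(y)<\min_{c\in C'}\sigma_\xi(c)\}$. Call $\xi$ a *witness* if $\tau\Phi(G_\xi,C')\ge\lambda$.

▷ **Claim 14.** Each fixed tuple is a witness with probability at most $e^{-\lambda}$.

*Proof.* Sort P by increasing score, breaking ties in a fixed way. For a state D, let $G(D)$ be the shortest prefix with $\tau\Phi(G(D),D)\ge\lambda$, or the empty set if there is none.

Suppose that $\xi$ is a witness. Then $G_\xi$ is a prefix disjoint from $C'$, and $\tau\Phi(G_\xi,C(s))\ge\lambda$ for all $s\in[\tau,2\tau]$. So $G(C(s))$ is a nonempty subset of $G_\xi$ throughout this interval. In the notation of Lemma 10, $M=0$ and $I\ge\lambda$, and part (i) applies. ◁

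Define a measure on P by
$$\nu(p)=\frac{\mathbf 1[p\in C]+\tau\,\mathbf d(p,C)^2}{2B}.$$
It depends only on C and has total mass at most 1. Let Y be the mass of the witnesses under the product measure $\nu^r$. Claim 14 gives $E[Y]\le e^{-\lambda}$.

▷ **Claim 15.** If $|C'|\le B$ and some set A satisfies (3), then $Y\ge\frac12(2B)^{-r}$.

*Proof.* Fix $C'$ and A, and let $R=\min_{c\in C'}f_A(c)$. Inequality (3) says that $w_A<(1-5\eta)R$ and $\tau|A|R^2>L$. By Lemma 9, the set $G=\{y\in A\mid f_A(y)\le(1-4\eta)R\}$ satisfies
$$\tau\Phi(G,C')\ge\tau|A|\eta^2R^2\ge2\lambda.\tag{4}$$

For $x\in A$, let $\pi(x)$ be a nearest point of C if $\mathbf d(x,C)<\eta R$, and let $\pi(x)=x$ otherwise. Let $\mu$ be the distribution of $\pi(x)$ for uniform $x\in A$. If $p\notin C$ and $\mu(p)>0$, then
$$\mu(p)=1/|A|\le\tau R^2/L\le\tau\eta^2R^2\le\tau\,\mathbf d(p,C)^2.$$
For $p\in C$ we have $\mu(p)\le1$. Hence $\mu\le2B\nu$ pointwise. It therefore suffices to show that a tuple drawn from $\mu^r$ is a witness with probability at least $\frac12$.

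Let $g(y)=(E_{p\sim\mu}\mathbf d(p,y)^2)^{1/2}$. Minkowski's inequality gives $|g-f_A|\le\eta R$, and g also satisfies (1). The reference point is $o=\pi(x)$ for a uniform $x\in A$. With probability at least $\frac34$ we have $f_A(x)\le2w_A$, and then $g(o)\le2w_A+2\eta R\le2R$. Fix such an o.

Put $F(y)=\max\{g(y),R\}$. For $p\sim\mu$, the variable $\mathbf d(p,y)^2-\mathbf d(p,o)^2$ has mean $g(y)^2-g(o)^2$. Its second moment is at most
$$\mathbf d(y,o)^2\,E\big[(\mathbf d(p,y)+\mathbf d(p,o))^2\big]\le(g(y)+g(o))^4\le81F(y)^4.$$
Call y *accurate* if $|\sigma_\xi(y)+g(o)^2-g(y)^2|\le\eta F(y)^2$. By Chebyshev's inequality, the average of one group misses this accuracy with probability at most $\frac14$. By Theorem 7, y is inaccurate with probability at most $e^{-b/8}\le\frac1{8B}$.

It follows that all points of $C'$ are accurate, except with probability $\frac18$. By Markov's inequality, the accurate points of G carry at least half of $\Phi(G,C')$, except with probability $\frac1{4B}\le\frac18$. Including the choice of o, both events hold with probability at least $\frac34\cdot\frac34>\frac12$.

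Assume that they hold. Each $c\in C'$ has $g(c)\ge(1-\eta)R$, so
$$\sigma_\xi(c)+g(o)^2\ge g(c)^2-\eta F(c)^2\ge(1-3\eta)R^2.$$
Each accurate $y\in G$ has $g(y)\le(1-3\eta)R$, so
$$\sigma_\xi(y)+g(o)^2\le(1-5\eta+9\eta^2)R^2<(1-3\eta)R^2.$$
Thus $G_\xi$ contains all accurate points of G. By (4), $\xi$ is a witness. ◁

By Claim 15 and Markov's inequality, the event in the lemma has probability at most $2(2B)^re^{-\lambda}=2e^{-\theta}$. ◀

### 4.2 The Lower Bound

We prove Theorem 5 in two steps. First we exhibit a graph with so many cliques of size a that a random set is likely to miss one, although it meets each in about $\log^2a$ points on average. Then we superimpose random copies of this graph, so that *every* small set misses cliques that cover almost all points.

Let $q\ge5$ be a prime, and equip $\mathbb F_q^{2\ell}$ with a non-degenerate alternating form. The *symplectic graph* has vertex set $V=\mathbb F_q^{2\ell}\setminus\{0\}$, and two distinct vectors are adjacent if they are orthogonal. A *Lagrangian* is a subspace equal to its orthogonal complement. It has dimension $\ell$, and there are $\prod_{i=1}^\ell(q^i+1)$ Lagrangians [6, Section 9.4]. A *block* is a Lagrangian with 0 removed. In this subsection, $a=q^\ell-1$ denotes the size of a block, and $p_0=\ell^2/(4q^\ell)$.

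▶ **Lemma 16.** *(i) Each block is a clique, and a vertex outside it has at most $a/q$ neighbors in it.*

*(ii) If the vertices are marked independently with probability $p\le p_0$, then with probability at least $\frac13$ some block has no marked vertex.*

**Proof.** (i) Any two vectors of a Lagrangian are orthogonal. A vector outside it is orthogonal to exactly a hyperplane of it, which has $q^{\ell-1}-1\le a/q$ nonzero vectors.

(ii) Fix a Lagrangian K, let $K'$ be a uniformly random one, and let $D=\dim(K\cap K')$. The Lagrangians that contain a given j-dimensional subspace $J\subseteq K$ correspond to the Lagrangians of $J^\perp/J$. Moreover, K has at most $2q^{j(\ell-j)}$ subspaces of dimension j. Hence
$$Pr[D=j]\le2q^{j(\ell-j)}\prod_{i=\ell-j+1}^\ell q^{-i}=2q^{-j(j+1)/2}.$$
The sequence $j^2/q^j$ is decreasing for $j\ge1$. So $p\le\frac12$, and $2pq^j\le j^2/2$ for $1\le j\le\ell$. Let Y count the unmarked blocks. Since the distribution of D does not depend on K,
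$$\frac{E[Y^2]}{E[Y]^2}=E\big[(1-p)^{-(q^D-1)}\big]\le1+\sum_{j=1}^\ell2q^{-j(j+1)/2}e^{j^2/2}\le1+2\sum_{j\ge1}q^{-j/2}\le3.$$
The Cauchy–Schwarz inequality now gives $Pr[Y>0]\ge\frac13$. ◀

**Proof (of Theorem 5).** Fix $0<\eta<\frac14$ with $16(1-3\eta)>\gamma(1+32\eta)$, and fix a prime $q\ge2/\eta^2$. Let $\ell$ be the largest integer with $q^{14\ell}\le k$, and put $n=\lfloor\eta a(k-1)/2\rfloor$. For large k we have $|V|^7\le k\le n$, $a\ge q$, $p_0\le\eta$, and
$$p_0n\ge c_\gamma k\log^2k\tag{5}$$
for a constant $c_\gamma>0$.

Draw $T=100n$ independent uniformly random maps $\phi_i:V\to[n]$, with images $E_i$. Call $\phi_i$ *clean* if:

- (a) it is injective;
- (b) $|E_i\cap E_j|\le1$ for all $j\ne i$;
- (c) there are no indices $j,j'$, with $i,j,j'$ distinct, for which three distinct points lie in $E_i\cap E_j$, $E_j\cap E_{j'}$, and $E_{j'}\cap E_i$ respectively.

Call a pair of disjoint sets $S_0,U\subseteq[n]$ *admissible* if $|S_0|\le p_0n$ and $|U|\ge\eta n$. A map is *useful* for this pair if, for some block, it sends no vertex of the block to $S_0$ and at least $\eta a/2$ of them to U.

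▷ **Claim 17.** For large k, the maps can be chosen so that every admissible pair has a clean useful map.

*Proof.* Fix an admissible pair and an index i. By Lemma 16(ii), some block avoids $\phi_i^{-1}(S_0)$ with probability at least $\frac13$. Condition on $\phi_i^{-1}(S_0)$ and take the first such block. The images of its vertices are independent and uniform on $[n]\setminus S_0$. By Theorem 7, $\phi_i$ is therefore useful with probability at least $\frac13(1-e^{-\eta a/8})\ge\frac14$.

By Theorem 7 again, fewer than $12n$ maps are useful for the pair with probability at most $e^{-25n/8}$. There are at most $3^n$ pairs. So with probability $1-o(1)$, every pair has at least $12n$ useful maps.

A given map fails to be clean with probability at most
$$\frac{|V|^2}n+\frac{T|V|^4}{n^2}+\frac{T^2|V|^6}{n^3}=O(n^{-1/7}).$$
By Markov's inequality, with probability $1-o(1)$ at most n maps are not clean. ◁

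Fix such maps. Let $\mathcal G$ be the graph on $[n]$ formed by the images of the symplectic graph under all clean maps. It has the following property:

($*$) If $\phi_i$ is clean and K is a block, then each $s\notin\phi_i(K)$ has at most $a/q$ neighbors in $\phi_i(K)$.

Indeed, if $s\in E_i$, then by (b) its edges inside $E_i$ all come from $\phi_i$, and Lemma 16(i) applies. If $s\notin E_i$, then two neighbors of s in $E_i$ would violate (b) or (c).

We now define the metric. Distinct points of $[n]$ are at distance 2 if they are adjacent in $\mathcal G$, and at distance 4 otherwise. For each nonempty clique of $\mathcal G$, add a *hub* at distance 1 from the members of the clique and at distance 3 from the rest of $[n]$. Distinct hubs are at distance 2. A violated triangle inequality would need a side of length 1. But if a hub and a point are at distance 1, their distances to any third point differ by exactly 1. So this is a metric.

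Finally, add m *remote* points, each at distance $17\sqrt n$ from every other point. The input P consists of $[n]$ and the remote points.

Let $S\subseteq P$ be $\gamma$-universal. It contains each remote point z. Otherwise the clustering with clusters $\{z\}$ and $[n]$ has $\Delta\le16n$ and costs at least $289n$ with centers in S.

Suppose that $S_0=S\cap[n]$ has at most $p_0n$ points. Start with $U=[n]\setminus S_0$. While $|U|\ge\eta n$, take a clean useful map $\phi_i$ with its block K, form the cluster $A=\phi_i(K)\cap U$, and remove A from U. Each such cluster has at least $\eta a/2$ points, so at most $k-1$ are formed. Put the at most $2\eta n$ remaining points of $[n]$ in one last cluster, and discard the remote points. This gives a (k,m)-clustering $\mathcal A$.

Each cluster but the last is a clique and can use its hub. Hence $\Delta(\mathcal A)\le n+16\cdot2\eta n$. On the other hand, by ($*$), a point of S is within distance less than 4 of at most $a/q\le\eta|A|$ points of such a cluster A. Therefore
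$$cost(\mathcal A,S)\ge16(1-\eta)(1-2\eta)n\ge16(1-3\eta)n>\gamma\Delta(\mathcal A),$$
a contradiction. Thus $|S|>m+p_0n$, and (5) completes the proof. ◀
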